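# The Price of Partitioning in Hybrid RL With Limited Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid reinforcement learning (RL) is often analyzed by dividing the state-action space into a part learned from offline data and a part explored online. Tan and Xu (2024) bound the regret of DISC-GOLF, a warm-started optimistic algorithm, by the best such partition. We ask whether the best partition gives the true regret. We first determine that regret for every transition kernel with rich observations and every behavior policy, in the worst case over Bellman-complete classes of a given size. The answer is tight up to a factor $O(H\log T)$ over $T$ episodes of horizon $H$, and DISC-GOLF attains it. It has the form of the partition bound, with the online set replaced by a measure. We then show that insisting on a set can cost a factor of order $T^{1/10}$, and never more. In particular, when the minimax regret is $\tilde O(\sqrt T)$, the best partition certifies $\tilde O(T^{3/5})$, and there are block MDPs with two actions where it certifies nothing better.

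## 1 Introduction

A hybrid RL agent receives $N$ episodes from a behavior policy and then interacts with the environment for $T$ more. Early guarantees required the offline data to cover a good policy (Song et al., 2023). Later work allowed arbitrary coverage in linear and tabular MDPs (Wagenmaker and Pacchiano, 2023; Li et al., 2023).

Li et al. (2023) introduced a split into a covered part $\mathcal X_{\rm off}$ and a remainder $\mathcal X_{\rm on}$. Tan and Xu (2024) carried it to general function approximation. They add the offline data to the buffer of GOLF (Jin et al., 2021) and obtain, up to horizon factors, regret
$$\inf_{\mathcal X_{\rm off},\mathcal X_{\rm on}}\Big(T\sqrt{\beta\, c_{\rm off}(\mathcal X_{\rm off})/N}+\sqrt{\beta T\, c_{\rm on}(\mathcal X_{\rm on})}\Big).\tag{1}$$
Here $\beta$ measures the log-size of the function class, $c_{\rm off}$ measures coverage, and $c_{\rm on}$ measures the difficulty of exploration. Tan et al. (2024) use the same split in linear MDPs.

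Less is known about converses. Cheung and Lyu (2024) obtain matching bounds for multi-armed bandits with arbitrary offline counts. Huang et al. (2025) give a partition-free upper bound and argue that it improves on (1), but their lower bound uses a particular two-armed linear contextual bandit. Coverability (Xie et al., 2023) and its averaged and clipped relatives (Liu et al., 2023; Amortila et al., 2024a,b) are used as sufficient conditions. None of these results answers the following question.

*For given dynamics and a given behavior policy, is the regret determined by the best partition? If it is not, how large is the discrepancy, and is the algorithm or the analysis responsible?*

**Our Contributions.** We fix the dynamics and the behavior policy, and take the worst case over rewards and Bellman-complete classes of a given size. This is the regime of the block MDP case study of Tan and Xu, where the class enters only through $\beta$.

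We characterize the minimax regret by a packing of sets that are easy to reach and poorly covered, and show that DISC-GOLF attains it (Theorems 1 and 2). A dual formula resembles (1), but splits each occupancy measure instead of the space (Theorem 3).

We then find the exact worst-case loss from splitting the space (Theorems 4 and 5). If the minimax regret is $T^x$, the best partition certifies
$$T^{\min\{6x/5,\ (1+4x)/5\}},$$
and this exponent is sharp for every $x\in(0,1)$. The loss occurs only when different routes lead to the same states (Proposition 1).

## 2 Problem Setup

**Notation.** All sets are measurable. For a finite measure $\nu$, we write $\|\nu\|$ for its total mass and $\nu(g)=\int g\,d\nu$.

**Episodic MDPs.** The state space $\mathcal S$ is standard Borel, and the finite action set $\mathcal A$ contains at least the actions $0$ and $1$. The dynamics $P$ consist of a known initial law $P_0$ and unknown transition kernels. Rewards may be random. They are nonnegative and sum to at most $1$ in each episode, as in Xie et al. (2023). The law of $(s_h,a_h)$ under a policy $\pi$ is $d_h^\pi$, and the optimal expected return is $V^\star$.

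**Hybrid RL.** The learner receives $N\ge0$ independent episodes of a policy $\pi_{\rm off}$ with occupancy measures $\mu_h$. It then plays $T$ episodes. Its regret $\operatorname{Reg}(T)$ is $TV^\star$ minus its expected total reward.

**Function Approximation.** The learner is given classes $\mathcal F_h\subset[0,1]^{\mathcal S\times\mathcal A}$ with $\log|\mathcal F_h|\le\ell$, and $\mathcal F_{H+1}=\{0\}$. Let $\mathcal T_hf(s,a)=\mathbb E[r_h+\max_{a'}f(s_{h+1},a')\mid s,a]$. In statements about regret, we take
$$\ell\ge4\log\big(64H(N+T)\big),\qquad \beta=96\ell .$$

**Assumption 1 (Bellman Completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$.

Let $\operatorname{Reg}^\star(P,\pi_{\rm off})$ be the infimum over algorithms of the supremum of $\operatorname{Reg}(T)$ over rewards and classes satisfying these conditions. The algorithms in this infimum may know $P$ and $\pi_{\rm off}$.

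The next assumption is used only to obtain the right dependence on $\beta$ in the lower bound.

**Assumption 2 (Rich Observations).** There is a map $u:\mathcal S\to[0,1]$ such that $u(s)$ is uniform under $P_0$ and under every transition law.

This holds in block MDPs with atomless emissions. It also holds in any MDP once a fresh noise coordinate is appended to the state.

## 3 Measures of Complexity

Fix a step $h$. For $A\subseteq\mathcal S\times\mathcal A$, define
$$\rho_h(A)=\sup_\pi d_h^\pi(A),\qquad \omega_h(A)=\min\Big\{1,\sqrt{\beta/(N\mu_h(A))}\Big\},$$
with $\beta/0=\infty$. We call $\rho_h(A)$ the *reach* of $A$. It is subadditive. The quantity $\omega_h(A)$ is the size of a Bellman error on $A$ that the offline data can fail to detect. It can only increase when $A$ shrinks.

**Packings.** For $\alpha,\gamma\in(0,1]$, a *$(K,\alpha,\gamma)$-packing* consists of $K\geq1$ disjoint sets, each with $\rho_h\ge\alpha$ and $\omega_h\ge\gamma$. Define
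$$\Gamma_h=\sup_{\text{packings}}\min\big\{T\alpha\gamma,\ \sqrt{\beta TK\alpha}\big\}.$$
The first entry is the cost of relying on the offline data for these sets, and the second is the cost of exploring them.

**Splitting the Occupancy Measures.** Define
$$\Phi_h=\inf_\nu\Big(T\sup_A\big(\rho_h(A)-\nu(A)\big)_+\,\omega_h(A)+\sqrt{\beta T\|\nu\|}\Big),$$
where $\nu$ ranges over finite measures. Exploration pays for the part of each occupancy measure that lies under $\nu$, and the offline data pay for the excess. One state-action pair can contribute to both terms.

**Splitting the Space.** For a set $Y$, let
$$\operatorname{Off}_h(Y)=T\sup_{A\subseteq Y}\rho_h(A)\omega_h(A),\qquad \operatorname{On}_h(Y)=\sup\min\big\{T\alpha,\sqrt{\beta TK\alpha}\big\}.$$
The second supremum is over families of $K$ disjoint subsets of $Y$, each of reach at least $\alpha$. The value of the best partition is
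$$\Pi_h=\inf_{\mathcal X_{\rm off}\cup\mathcal X_{\rm on}=\mathcal S\times\mathcal A}\big(\operatorname{Off}_h(\mathcal X_{\rm off})+\operatorname{On}_h(\mathcal X_{\rm on})\big).$$

These charges are no larger than the usual ones. If $d_h^\pi\le C\mu_h$ on $Y$ for all $\pi$, then $\rho_h(A)^2\le C\mu_h(A)$ for $A\subseteq Y$, so $\operatorname{Off}_h(Y)\le T\sqrt{\beta C/N}$. If one measure of mass $C'$ dominates all $d_h^\pi$ on $Y$, then $K\alpha\le C'$, so $\operatorname{On}_h(Y)\le\sqrt{\beta TC'}$. A lower bound on $\Pi_h$ therefore applies to partition bounds stated through density ratios, coverability, or the number of latent state-action pairs.

**Class-Dependent Coefficients.** Write $g=f_h-\mathcal T_hf_{h+1}$ for a Bellman error of $f\in\mathcal F$. In our normalization, the coefficients in (1) are
$$c_{\rm off}(Y)=\sup_{h,g,\pi}\frac{d_h^\pi(g^2\mathbf 1_Y)}{\mu_h(g^2\mathbf 1_Y)},\qquad c_{\rm on}(Y)=\sup_{h,(g_t),(\pi_t)}\sum_{t=1}^T\frac{d_h^{\pi_t}(g_t\mathbf 1_Y)^2}{1\vee\sum_{i<t}d_h^{\pi_i}(g_t^2\mathbf 1_Y)},$$
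where $Y$ may vary with $h$. Our separation holds for these as well.

## 4 The Minimax Regret of Online Finetuning

**The Algorithm.** Before episode $t$, let $\mathcal L_h(f,f')$ be the sum of $(f(s_h,a_h)-r_h-\max_af'(s_{h+1},a))^2$ over all offline episodes and all earlier online episodes. DISC-GOLF retains the $f\in\mathcal F$ that satisfy
$$\mathcal L_h(f_h,f_{h+1})-\min_{\tilde f\in\mathcal F_h}\mathcal L_h(\tilde f,f_{h+1})\le\beta/8\quad\text{for all }h.$$
It plays the greedy policy of a retained function $f^{(t)}$ that maximizes $\mathbb E_{P_0}\max_af_1(s_1,a)$.

**Theorem 1 (Upper Bound).** *Under Assumption 1, DISC-GOLF satisfies*
$$\operatorname{Reg}(T)\le H+1+8\log T\sum_{h=1}^H\Gamma_h .$$

**Theorem 2 (Lower Bound for Every Environment).** *There is an absolute constant $c>0$ such that, for all dynamics satisfying Assumption 2 and all behavior policies,*
$$\operatorname{Reg}^\star(P,\pi_{\rm off})\ge c\max_h\Gamma_h-1 .$$
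*Without Assumption 2, the same holds with $c/\sqrt\beta$ in place of $c$.*

The proofs are in Appendices A and B. Under Assumption 2, no use of the offline data improves on appending them by more than a factor $O(H\log T)$, apart from an additive term of the same order. This holds even for a competitor that knows the dynamics and the behavior policy.

The next result, proved in Appendix C, rewrites the rate as an offline term plus an online term.

**Theorem 3 (Duality).** *For every MDP, behavior policy and $\beta\ge1$,*
$$\Gamma_h/2\le\Phi_h\le10\,\Gamma_h\sqrt{\log_2(2T)}.$$

## 5 The Loss From the Best Partition

We can now compare the best partition with the true rate. For $R>0$, put
$$\Lambda(R)=\max\big\{1,\min\{R/\beta,\ T/R\}\big\}.$$

**Theorem 4 (The Loss Is at Most a Fifth Root).** *For every MDP, behavior policy and $\beta\ge1$,*
$$\Gamma_h/2\le\Pi_h\le4\,\Gamma_h\,\Lambda(\Gamma_h)^{1/5}.$$
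*In particular, $\Pi_h\le4\,\Gamma_h\,(T/\beta)^{1/10}$ whenever $T\ge\beta$.*

The proof, in Appendix D, takes $\mathcal X_{\rm on}$ to be the union of a largest disjoint family of badly covered sets. This union has little offline mass, so it cannot contain many disjoint well-covered sets. It cannot contain many badly covered ones either, because they would form a packing.

## 6 Case Studies

We give one family where the loss is negligible and one where it is as large as possible. The proofs are in Appendix E.

### 6.1 MDPs Without Merging

Say that step $h$ has *no merging* if there is a finite measure $m$ such that, for every deterministic policy $\pi$, the measure $d_h^\pi$ is the restriction of $m$ to some set.

This holds when the state determines all earlier states and actions, with $m$ equal to $|\mathcal A|^h$ times the occupancy measure of the uniform policy. Contextual bandits are a special case. It also holds for deterministic dynamics with a fixed initial state, with $m$ the counting measure on reachable pairs.

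**Proposition 1.** *If step $h$ has no merging, then $\Pi_h\le2\Phi_h$.*

### 6.2 Block MDPs

**Theorem 5 (The Fifth Root Is Attained).** *Let $\beta\ge1$, and let $R$ satisfy $\Lambda:=\Lambda(R)\ge64$. Let $N\ge2T\max\{\Lambda^{2/5},\beta T/R^2\}$. There is a block MDP with two actions and horizon $O(\log T)$ that satisfies Assumption 2, together with a behavior policy, such that:*

1. *$\Gamma_H\ge R$, and $\Phi_h\le5R$ for all $h$.*
2. *$\Pi_H\ge R\Lambda^{1/5}/10$.*
3. *For some rewards and some Bellman-complete class with $|\mathcal F_h|\le T$, expression (1) is at least $R\Lambda^{1/5}/25$.*

For example, take $R=\sqrt{\beta T}$, $N=\lceil2T^{6/5}\rceil$ and $\beta=\Theta(\log T)$. Then DISC-GOLF has regret $\tilde O(\sqrt T)$ for every admissible class, while the best partition gives $\tilde\Omega(T^{3/5})$.

The example works as follows, ignoring logarithms. Two routes lead to the same $L=T^{3/5}$ latent states. The common route lands uniformly among them and never appears in the offline data. The rare route is available with probability $p=T^{-2/5}$, lets the agent choose the state, and appears $T^{4/5}$ times in the data.

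The common route is cheap to learn online, and the rare route is cheap to learn offline. A partition, however, must assign each state to one side for both routes. Assigning the states to the offline side costs $T/\sqrt{T^{4/5}}=T^{3/5}$. Assigning them to the online side costs $\sqrt{TLp}=T^{3/5}$.

## 7 Conclusion and Discussion

The warm start of Tan and Xu is nearly optimal for each rich-observation environment and each behavior policy. It can be polynomially better than its partition analysis shows. The regret does separate into an offline cost and an online cost, but the separation takes place within the occupancy measures. Requiring it to follow a partition of the space costs up to a factor of order $T^{1/10}$.

**Limitations and Future Work.** Our lower bound is a worst case over function classes and uses Bernoulli rewards. For a particular structured class, such as a linear one, (1) can be smaller than $\Gamma_h$, and DISC-GOLF satisfies both bounds. Theorems 1 and 2 leave a factor $H\log T$ open. We do not address computation or the sample complexity of policy identification.

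## Appendix A: Proof of Theorem 1

When $h$ is fixed we drop it from the notation. Note that $0<\Gamma\le T$. In Appendices A, C and D, put $\varepsilon=\Gamma/T$ and $w=\Gamma^2/(\beta T)$. The definition of $\Gamma$ gives
$$\text{every }(K,\alpha,\gamma)\text{-packing with }\alpha\gamma>\varepsilon\text{ has }K\alpha\le w.\tag{2}$$

The first lemma is the standard GOLF confidence bound (Jin et al., 2021; Tan and Xu, 2024, Lemma 1). We prove it to fix the constants. Let $d_h^{(t)}$ be the occupancy measure of the policy played in episode $t$, and let $g_h^{(t)}=f_h^{(t)}-\mathcal T_hf_{h+1}^{(t)}$.

**Lemma 1.** *With probability at least $1-1/T$, the optimal Q-function $Q^\star$ is always retained, and for all $t$ and $h$,*
$$N\mu_h\big((g_h^{(t)})^2\big)+\sum_{i<t}d_h^{(i)}\big((g_h^{(t)})^2\big)\le\beta.$$

*Proof.* Fix $h$, $f\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$. Let $g=f-\mathcal T_hf'$, so that $|g|\le1$. List all episodes, offline ones first. In episode $i$, let $x_i=(s_h,a_h)$, let $y_i=r_h+\max_af'(s_{h+1},a)\in[0,2]$, and let $\zeta_i=y_i-\mathcal T_hf'(x_i)$. The excess loss of $f$ over $\mathcal T_hf'$ is $W_i=g(x_i)^2-2g(x_i)\zeta_i$.

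Conditionally on $x_i$ and the past, Hoeffding's lemma gives
$$\mathbb E\,e^{-W_i/4}\le e^{-g(x_i)^2/8}\le1-g(x_i)^2/16.$$
Write $\mathbb E_i$ for expectation given the earlier episodes. Then $\exp\sum_{i\le n}(\mathbb E_i[g(x_i)^2]/16-W_i/4)$ is a supermartingale. Apply Ville's inequality and a union bound over at most $He^{2\ell}$ triples $(h,f,f')$. With probability at least $1-He^{-\ell}\ge1-1/T$, all triples and all $n$ satisfy
$$\sum_{i\le n}\mathbb E_i[g(x_i)^2]\le4\sum_{i\le n}W_i+48\ell .$$

Taking $f'=Q_{h+1}^\star$ gives $\sum W_i\ge-12\ell=-\beta/8$, so $Q^\star$ is retained. For a retained function, Assumption 1 gives $\sum W_i\le12\ell$, so the left side is at most $96\ell=\beta$. ∎

The next lemma turns a sequence of surprises into disjoint sets, with only a constant loss. It uses the deletion method (Alon and Spencer, 2016).

**Lemma 2.** *Let $d_1,\dots,d_n$ be finite measures and $A_1,\dots,A_n$ sets. Suppose that $d_t(A_t)\ge\alpha$ and $\sum_{i<t}d_i(A_t)\le b$ for all $t$, where $0<\alpha\le b$. Then for at least $n\alpha/(8b)$ indices $t$ there are pairwise disjoint sets $B_t\subseteq A_t$ with $d_t(B_t)\ge\alpha/2$.*

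*Proof.* Form a random set $I$ by keeping each index independently with probability $\theta=\alpha/(4b)$. For $i\in I$, put
$$B_i=A_i\setminus\bigcup_{t\in I,\,t>i}A_t,\qquad z_i=\sum_{t\in I,\,t>i}d_i(A_t).$$
The $B_i$ are disjoint and $d_i(B_i)\ge\alpha-z_i$. Also,
$$\mathbb E\sum_{i\in I}z_i=\theta^2\sum_t\sum_{i<t}d_i(A_t)\le\theta^2nb.$$
The expected number of $i\in I$ with $z_i\le\alpha/2$ is therefore at least $\theta n-2\theta^2nb/\alpha=n\alpha/(8b)$. ∎

*Proof of Theorem 1.* The failure of Lemma 1 contributes at most $1$ to the regret. On its event, optimism and telescoping give
$$V^\star-V^{\pi^{(t)}}\le\mathbb E_{P_0}\max_af_1^{(t)}(s_1,a)-V^{\pi^{(t)}}=\sum_hd_h^{(t)}(g_h^{(t)}).$$

Fix $h$. We count episodes by the size of their error, as in Russo and Van Roy (2013). For $\gamma\in(0,1]$, let $A_t=\{|g^{(t)}|>\gamma\}$ and $b=\beta/\gamma^2$. By Lemma 1 and Markov's inequality, $\omega(A_t)\ge\gamma$ and $\sum_{i<t}d^{(i)}(A_t)\le b$.

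Let $n(\alpha)$ count the episodes with $d^{(t)}(A_t)\ge\alpha$. If there are any, Lemma 2 applied to them gives a $(K,\alpha/2,\gamma)$-packing with $K\ge n(\alpha)\alpha/(8b)$. If $\alpha\gamma>2\varepsilon$, then (2) gives $K\alpha\le2w$. Hence
$$n(\alpha)\le\min\Big\{T,\ \frac{16\,\Gamma^2}{T\gamma^2\alpha^2}\Big\}.$$
This also holds when $\alpha\gamma\le2\varepsilon$, because the second entry then exceeds $T$.

Integrating over $\alpha$ gives $\sum_td^{(t)}(A_t)\le8\Gamma/\gamma$. Integrating over $\gamma$ gives
$$\sum_td^{(t)}(|g^{(t)}|)\le\int_0^1\min\{T,8\Gamma/\gamma\}\,d\gamma\le1+8\Gamma\log T.$$
Summing over $h$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

We combine the usual argument about a rarely pulled arm (Auer et al., 2002) with a second-moment bound for a mixture of alternatives (Ingster and Suslina, 2003). Assume first that Assumption 2 holds.

**The Sets.** Fix $h$ and a $(K,\alpha,\gamma)$-packing. We may assume $K\le T$, since discarding all but $T$ sets does not change the value of the packing.

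Each set is the union of its pairs with $a\ne0$ and its pairs with $a\ne1$. One of these two pieces has reach at least $\alpha/2$. After exchanging the two actions if necessary, we obtain $K'\ge K/2$ disjoint sets $A_k$ that avoid action $0$, and policies $\pi_k$, with
$$d^{\pi_k}(A_k)\ge\alpha/3,\qquad N\mu(A_k)\le\beta/\gamma^2.$$

**The Signs.** Let $\sigma_j(s)\in\{\pm1\}$ encode the $j$-th binary digit of $u(s)$. These functions are orthonormal under the law of $s_h$ for every policy, including history-dependent ones. Bessel's inequality gives $d^{\pi_k}(\sigma_j\mathbf 1_{A_k})\to0$ as $j\to\infty$. We can therefore choose $M=\lceil e^{\ell/2}\rceil$ indices $j$ such that
$$d^{\pi_k}(A_k\cap\{\sigma_j=1\})\ge\alpha/8\quad\text{for every }k.\tag{3}$$

**The Instances.** Put
$$\kappa_0=\ell/4,\qquad \bar n=\frac{T\alpha}{256K'},\qquad n_1=8\bar n+\frac{8\beta}{\gamma^2},\qquad \Delta=\frac14\sqrt{\kappa_0/n_1}\le\frac14 .$$
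Rewards vanish except at step $h$. There they are Bernoulli, independent of the transitions, with one of the means
$$r_0(s,a)=\tfrac12+\Delta\mathbf 1\{a=0\},\qquad r_{k,j}=r_0+2\Delta\,\sigma_j\mathbf 1_{A_k}.$$

Let $\mathcal F_h$ consist of these means. Set $\mathcal F_{h'}=\{0\}$ for $h'>h$, and $\mathcal F_{h'}=\mathcal T_{h'}\mathcal F_{h'+1}$ for $h'<h$. The operators $\mathcal T_{h'}$ with $h'\neq h$ are the same in all instances. So this single class is Bellman complete in every instance. Its size at each step is at most $TM+1\le e^\ell$.

Fix an algorithm, and let $n_k$ be its number of online visits to $A_k$ at step $h$. If $\mathbb E_0n_k\ge\bar n$ for all $k$, its regret under $r_0$ is at least $\Delta K'\bar n=\Delta T\alpha/256$.

Otherwise, fix $k$ with $\mathbb E_0n_k<\bar n$. Let $E$ be the event that $n_k\le8\bar n$ and that at most $8\beta/\gamma^2$ offline episodes visit $A_k$. Markov's inequality gives $\mathbb P_0(E)\ge3/4$.

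**Change of Measure.** List all $N+T$ episodes, offline ones first. Let $\chi_i$ indicate that episode $i$ visits $A_k$ and is among the first $\lfloor n_1\rfloor$ to do so. Let $s^i$ be its state at step $h$, and let $\xi_i$ be twice its reward minus one. Define
$$L_n^j=\prod_{i\le n}\big(1+4\Delta\chi_i\sigma_j(s^i)\xi_i\big),\qquad Z_n=\frac1M\sum_jL_n^j .$$
On $E$, the variable $L_{N+T}^j$ is the likelihood ratio of $r_{k,j}$ to $r_0$.

Under $\mathbb P_0$, the variable $\xi_i$ is a fair sign whenever $\chi_i=1$. Thus $Z_n$ is a martingale, and so is $(L_n^j)^2(1+16\Delta^2)^{-\sum_{i\le n}\chi_i}$. In particular, $\mathbb E_0(L_n^j)^2\le e^{16\Delta^2n_1}=e^{\kappa_0}$.

Now use $4\Delta\chi_i\le1$, and then orthonormality given the earlier episodes:
$$\mathbb E_0(Z_i-Z_{i-1})^2\le\mathbb E_0\Big(\frac1M\sum_jL_{i-1}^j\sigma_j(s^i)\Big)^2=\frac1{M^2}\sum_j\mathbb E_0(L_{i-1}^j)^2\le\frac{e^{\kappa_0}}M .$$
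Therefore $\operatorname{Var}_0Z_{N+T}\le(N+T)e^{-\ell/4}\le1/64$. It follows that
$$\frac1M\sum_j\mathbb P_{k,j}(E)=\mathbb E_0[Z_{N+T}\mathbf 1_E]\ge\frac34-\frac18.$$
Fix $j$ with $\mathbb P_{k,j}(E)\ge1/2$.

**Regret Under the Alternative.** Consider following $\pi_k$, but switching to action $0$ at step $h$ unless the resulting pair would lie in $A_k\cap\{\sigma_j=1\}$. By (3), this shows that $V^\star\ge\frac12+\Delta+\Delta\alpha/8$.

The learner's conditional expected return in episode $t$ is at most $\frac12+\Delta+\Delta p_t$, where $p_t$ is its conditional probability of visiting $A_k$. Let $\tau$ be the first episode in which the online visit count exceeds $8\bar n$, or $T$ if there is none. Then $\mathbb E_{k,j}\tau\ge T/2$ and $\mathbb E_{k,j}\sum_{t\le\tau}p_t\le8\bar n+1$. Each episode has nonnegative conditional regret, so
$$\operatorname{Reg}(T)\ge\Delta\,(T\alpha/16-8\bar n-1)\ge\Delta T\alpha/32-1.$$

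In both cases, some instance has regret at least $\Delta T\alpha/256-1$. By the definition of $\Delta$, for an absolute constant $c'>0$,
$$\Delta T\alpha\ge c'\sqrt{\kappa_0/\beta}\ \min\big\{T\alpha\gamma,\sqrt{\beta TK\alpha}\big\}.$$
Since $\kappa_0/\beta=1/384$, taking the supremum over packings proves the first claim.

Without Assumption 2, use $M=1$, $\sigma\equiv1$ and $\kappa_0=1/100$. Then (3) is immediate, and $\operatorname{Var}_0Z_{N+T}\le e^{\kappa_0}-1\le1/64$. The rest of the proof is unchanged. ∎

## Appendix C: Proof of Theorem 3

**Lower Bound.** Take a packing and a measure $\nu$. If some set of the packing has $\nu(A)\le\alpha/2$, the first term in $\Phi$ is at least $T\alpha\gamma/2$. Otherwise $\|\nu\|\ge K\alpha/2$, and the second term is at least $\sqrt{\beta TK\alpha/2}$. Hence $\Phi\ge\Gamma/2$.

**Upper Bound.** A set has *level* $\alpha\in\{\frac12,\frac14,\dots\}$ if $\rho(A)\in(\alpha,2\alpha]$. Call $A$ *heavy* if $\rho(A)\omega(A)>4\varepsilon$.

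A heavy set of level $\alpha$ has $\omega(A)>2\varepsilon/\alpha$. Thus $\alpha>2\varepsilon$, and (2) gives $\alpha\le w$. Since $w/\varepsilon=\Gamma/\beta\le T$, at most $\log_2(2T)$ levels contain heavy sets.

Fix such a level and construct measures $d_1,d_2,\dots$ as follows. At stage $t$, look for a heavy set $A_t$ of level $\alpha$ with $\sum_{i<t}d_i(A_t)\le2\alpha$. If one exists, choose $\pi$ with $d^\pi(A_t)\ge\alpha$. Let $d_t$ be the restriction of $d^\pi$ to $A_t$, scaled down to mass $\alpha$.

After $n$ stages, Lemma 2 with $b=2\alpha$ gives at least $n/16$ disjoint sets with reach at least $\alpha/2$ and $\omega>2\varepsilon/\alpha$. By (2), $n\alpha\le32w$. So the construction stops. The measure $\nu_\alpha=\sum_td_t$ then has mass at most $32w$, and $\nu_\alpha(A)>2\alpha\ge\rho(A)$ for every heavy set of level $\alpha$.

Let $\nu=\sum_\alpha\nu_\alpha$. Heavy sets contribute nothing to the supremum in $\Phi$, and the other sets contribute at most $4\varepsilon$. Hence
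$$\Phi\le4\Gamma+\Gamma\sqrt{32\log_2(2T)}\le10\,\Gamma\sqrt{\log_2(2T)}.\qquad∎$$

## Appendix D: Proof of Theorem 4

**Lower Bound.** Take a packing and a partition. If some set $A$ of the packing has $\rho(A\cap\mathcal X_{\rm off})\ge\alpha/2$, then $\operatorname{Off}(\mathcal X_{\rm off})\ge T\alpha\gamma/2$. Otherwise every $A\cap\mathcal X_{\rm on}$ has reach at least $\alpha/2$, so $\operatorname{On}(\mathcal X_{\rm on})\ge\frac12\min\{T\alpha,\sqrt{\beta TK\alpha}\}$. Hence $\Pi\ge\Gamma/2$.

**The Partition.** Put $\kappa=2\Lambda(\Gamma)^{1/5}\ge2$ and $\bar w=\min\{w,1\}$. Then
$$\bar w/\varepsilon=\min\{\Gamma/\beta,T/\Gamma\}\le\kappa^5/32.$$

Call $A$ *bad* if $\rho(A)\omega(A)>\kappa\varepsilon$, and use the levels of Appendix C. A bad set of level $\alpha$ satisfies
$$\omega(A)>\frac{\kappa\varepsilon}{2\alpha}\ge\frac\varepsilon\alpha,\qquad N\mu(A)\le\frac{\beta}{\omega(A)^2}\le\frac{4\beta\alpha^2}{\kappa^2\varepsilon^2}.$$

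By (2), a disjoint family contains at most $w/\alpha$ bad sets of level $\alpha$, and only levels in $(\varepsilon,\bar w]$ occur. So there is a disjoint family of bad sets of largest size. Let $\mathcal X_{\rm on}$ be its union and $\mathcal X_{\rm off}$ the complement.

**The Offline Part.** By maximality, $\mathcal X_{\rm off}$ contains no bad set. Thus $\operatorname{Off}(\mathcal X_{\rm off})\le\kappa\Gamma$.

**The Online Part.** Summing over the dyadic levels gives
$$N\mu(\mathcal X_{\rm on})\le\sum_{\alpha\le\bar w}\frac w\alpha\cdot\frac{4\beta\alpha^2}{\kappa^2\varepsilon^2}\le\frac{8\beta w\bar w}{\kappa^2\varepsilon^2}.\tag{4}$$

Consider $K$ disjoint subsets of $\mathcal X_{\rm on}$, each of reach at least $\alpha$, where $\alpha$ is now arbitrary. If $\alpha\le\kappa\varepsilon$, then $T\alpha\le\kappa\Gamma$.

Suppose instead that $\alpha>\kappa\varepsilon$. By (2), at most $w/\alpha$ of the sets have $\omega>\varepsilon/\alpha$. Each remaining set has $\omega\le\varepsilon/\alpha<1$, and so $N\mu\ge\beta\alpha^2/\varepsilon^2$. By (4), there are at most $8w\bar w/(\kappa^2\alpha^2)$ of these. Therefore
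$$K\alpha\le w\Big(1+\frac{8\bar w}{\kappa^3\varepsilon}\Big)\le w\Big(1+\frac{\kappa^2}4\Big)\le w\kappa^2,$$
and $\sqrt{\beta TK\alpha}\le\kappa\Gamma$.

Thus $\operatorname{On}(\mathcal X_{\rm on})\le\kappa\Gamma$, and $\Pi\le2\kappa\Gamma$. The last claim of the theorem follows from $\min\{\Gamma/\beta,T/\Gamma\}\le\sqrt{T/\beta}$. ∎

## Appendix E: Proofs of Case Studies

### E.1 Proof of Proposition 1

Fix $\nu$ and write its Lebesgue decomposition as $\nu=v\,m+\nu_\perp$, where $\nu_\perp$ is carried by an $m$-null set $Z$. Let $\mathcal X_{\rm on}=Z\cup\{v\ge1/2\}$, and let $\mathcal X_{\rm off}$ be the complement.

Deterministic policies suffice in the definition of $\rho$, so $\rho\le m$. Any $K$ disjoint subsets of $\mathcal X_{\rm on}$ of reach at least $\alpha$ therefore satisfy $K\alpha\le m(\mathcal X_{\rm on})\le2\|\nu\|$. This gives $\operatorname{On}(\mathcal X_{\rm on})\le\sqrt{2\beta T\|\nu\|}$.

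Now let $A\subseteq\mathcal X_{\rm off}$, and let $\pi$ be deterministic with $d^\pi=m|_B$. The set $A'=A\cap B$ satisfies $\rho(A')\ge m(A')=d^\pi(A)$ and $\nu(A')\le m(A')/2$. Hence
$$d^\pi(A)\,\omega(A)\le2\big(\rho(A')-\nu(A')\big)\,\omega(A').$$
Take the supremum over $A$ and $\pi$, add the two bounds, and take the infimum over $\nu$. ∎

### E.2 Proof of Theorem 5

**Parameters.** Here let $w=R^2/(\beta T)$. Let $J$ be the least element of $\{1,2,4,\dots\}$ with $J\ge w$, and put $q=w/J\le1$. Then $q\ge\min\{w,1\}/2$, so $Tq/R\ge\Lambda/2$.

Let $\kappa$ be the largest power of two with $\kappa^5\le\Lambda/2$. Then
$$\kappa\ge2,\qquad \kappa\ge\Lambda^{1/5}/2.3,\qquad Tq\ge\kappa^5R.\tag{5}$$
Put $p=\kappa^{-4}$, $L=\kappa^6$, $\eta=\kappa^2T/N\le1/2$ and $H=2+\log_2(JL)$.

**Dynamics.** An observation is a latent state together with a fresh uniform variable in $[0,1]$. The latent state evolves as follows.

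- An episode starts on the *common* route with probability $q(1-p)$, on the *rare* route with probability $qp$, and otherwise in an absorbing sink.
- At step 1, action $0$ leads to the sink and action $1$ stays on the route.
- At each of steps $2,\dots,H-1$, one bit is appended to an initially empty string. On the rare route, the bit is the action. On the common route, the first $\log_2J$ bits are the actions and the rest are fair coins.
- Outside the sink, the latent state records the route and the string, except that at step $H$ it records only the string.

At step 1, the behavior policy plays action $0$ on the common route, and plays action $1$ with probability $\eta$ on the rare route. Everywhere else it acts uniformly.

A *leaf* is the set of step-$H$ pairs with a given string. Sorting the leaves by their first $\log_2J$ bits gives groups $G_1,\dots,G_J$ of $L$ leaves each. We have $N\mu_H(G_j)=Nqp\eta/J=qT/(\kappa^2J)$. By (5),
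$$\omega_H(G_j)=\kappa R/(Tq).\tag{6}$$
Let $\pi_j$ stay on its route, steer to $G_j$, and then act uniformly. It spreads mass $q$ uniformly over $G_j$.

**Claim 1.** The groups form a $(J,q,\kappa R/(Tq))$-packing. Hence $\Gamma_H\ge\min\{\kappa R,R\}=R$.

For the upper bound, fix $h$ and $\pi$. Split $d_h^\pi=d^{\rm com}+d^{\rm rare}+d^{\rm sink}$ according to whether the episode is on the common route, on the rare route, or in the sink.

*Common route.* A string containing $n$ coin flips has probability at most $q2^{-n}$. Give this mass to each of the two actions at the corresponding latent state, uniformly in the noise coordinate. This defines a measure $\nu$, independent of $\pi$, with $d^{\rm com}\le\nu$ and $\|\nu\|\le2qJ=2w$.

*Rare route.* Each latent state-action pair on this route has probability at most $qp$ under $\pi$, and at least $qp\eta/(2JL)$ under the behavior policy. The same bounds hold for the densities in the noise coordinate. So $d^{\rm rare}\le(2JL/\eta)\mu_h$. Since $\|d^{\rm rare}\|\le qp$,
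$$d^{\rm rare}(A)^2\le\frac{2qpJL}{\eta}\mu_h(A)=\frac{2wN}T\mu_h(A).$$

*Sink.* At step 1, the probability of the sink does not depend on the policy. At later steps, the behavior policy is in the sink with probability at least $1/2$. So $d^{\rm sink}\le4\mu_h$. Since $N\ge2T/w$,
$$d^{\rm sink}(A)^2\le4\mu_h(A)\le\frac{2wN}T\mu_h(A).$$

Together these give $\rho_h(A)-\nu(A)\le2\sqrt{2wN\mu_h(A)/T}$. Hence $\Phi_h\le2\sqrt2R+\sqrt2R\le5R$.

**Claim 2.** Fix a partition at step $H$. All fractions below refer to the uniform measure on a group or a leaf.

*Case (a): $\mathcal X_{\rm off}$ contains at least half of some $G_j$.* The policy $\pi_j$ shows that $A=\mathcal X_{\rm off}\cap G_j$ has reach at least $q/2$. By (6), $\operatorname{Off}_H(\mathcal X_{\rm off})\ge\kappa R/2$.

*Case (b): $\mathcal X_{\rm on}$ contains at least half of every group.* Then it contains at least a quarter of each of $K\ge JL/3$ leaves. Call these portions $A_1,\dots,A_K$. Let $\pi_i'$ exit the common route at step 1, steer the rare route to the leaf containing $A_i$, and act uniformly there. It visits $A_i$ with probability between $qp/4$ and $qp$, and it visits no other leaf. By (5),
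$$\operatorname{On}_H(\mathcal X_{\rm on})\ge\min\Big\{\frac{Tq}{4\kappa^4},\ \sqrt{\frac{\beta Tw\kappa^2}{12}}\Big\}\ge\frac{\kappa R}4 .$$

In both cases the partition costs at least $\kappa R/4\ge R\Lambda^{1/5}/10$.

**Claim 3.** Let all rewards be zero. Let $\mathcal F_H$ consist of the zero function and the indicators of the groups and leaves, and let $\mathcal F_h=\mathcal T_h\mathcal F_{h+1}$ for $h<H$. This class is Bellman complete, and each of these indicators is a Bellman error at step $H$. By (5),
$$\frac{JL}{qp}=\frac{J\kappa^{10}}q\le\frac{JqT^2}{R^2}=\frac T\beta.\tag{7}$$
In particular $JL\le T/16$, so $|\mathcal F_h|\le1+J+JL\le T$.

In case (a), the error $\mathbf 1_{G_j}$ gives
$$c_{\rm off}\ge\frac{q/2}{\mu_H(G_j)}=\frac{\kappa^2JN}{2T}.$$
Since $J\ge w$, the first term of (1) is at least $\kappa R/\sqrt2$.

In case (b), pair each $\pi_i'$ with the indicator of its leaf for $\lfloor1/(qp)\rfloor$ rounds. By (7), this uses at most $T$ rounds. The corresponding denominators in $c_{\rm on}$ all equal $1$, so
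$$c_{\rm on}\ge\frac{JL}3\cdot\frac1{2qp}\cdot\Big(\frac{qp}4\Big)^2=\frac{w\kappa^2}{96}.$$
The second term of (1) is then at least $\kappa R/10$.

In both cases, (5) gives the bound $R\Lambda^{1/5}/25$. ∎
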